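# LOSSLESS RESERVES FOR ROBUST GRAPH SIGNAL SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust graph sampling algorithms set aside a few nodes as a buffer against lost samples. We ask how large this buffer must be to make the losses free. A *τ-reserve* is a fixed set of nodes such that, when it is added to any disjoint sampling set and any τ samples are erased, the error covariance is no larger than that of the original set with no erasures. For signals of bandwidth $d$ with uncorrelated noise and optimal linear reconstruction, we show that every graph has a τ-reserve of fewer than $(\tau+3/2)d$ nodes, valid for every signal prior. Some graphs and noise variances require $\tau d+\lfloor d/2\rfloor$ nodes, so the worst-case size is $\tau d+\Theta(d)$ for all $\tau\ge1$ and $d\ge2$. Stacking known volumetric spanners gives $\tau(2d-1)$. For a given prior, an exchange algorithm attains our bound in polynomial time, up to a factor arbitrarily close to one in the covariance.

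***Index Terms*—** Graph signal sampling, adversarial erasures, volumetric spanners, experimental design.

## 1. INTRODUCTION

Data on a network is often modeled as a combination of a few low-frequency Laplacian eigenvectors [1]. Such a signal can be estimated from a small set of nodes, and there are many ways to choose them, including spectral proxies [2] and greedy reduction of the mean-squared error (MSE) [3]. These methods assume that every requested sample arrives.

Güler, Jayawant, Avestimehr and Ortega [4] study the case where an adversary erases τ of the samples. Like earlier robust optimization methods [5–7], their algorithm has two stages. It first selects a buffer $\mathcal S_0$, consisting of the τ individually best nodes, and then a set $\mathcal S_1$ designed with the erasures in mind. Their analysis centers on the worst-case value $g_{\mathcal S_0}(\mathcal S_1)$ of the two stages together. The resulting bound depends on approximate submodularity ratios and has an additive loss proportional to τ.

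For an additive objective $f$, this buffer has a much stronger property: $g_{\mathcal S_0}(\mathcal S_1)\ge f(\mathcal S_1)$ for *every* $\mathcal S_1$. The second stage can then ignore the adversary. Estimation error is not additive, which leads to our question. *How many first-stage nodes restore this property for graph signals?* We require it for the whole error covariance, and call such a first stage a τ-reserve.

We show that fewer than $(\tau+3/2)d$ nodes always suffice, where $d$ is the bandwidth. With fewer than $\tau d$ nodes, some graphs lose an unbounded factor in MSE. Thus, in the worst case, avoiding all loss costs fewer than $3d/2$ nodes more than avoiding an unbounded loss. An excess of order $d$ is necessary. The benchmark throughout is the erasure-free performance of $\mathcal S_1$. We do not claim to approximate the max-min optimum of [4] at an equal budget.

The closest earlier work concerns volumetric spanners [8], which are subsets of a family of vectors that express every member with coefficients of Euclidean norm at most one. These are exactly the 1-reserves. The maximum-volume bound of [9, Theorem 4.2] gives spanners of size $2d-1$, and [10] finds spanners of size $3d$ by efficient local search. Stacking τ disjoint spanners, as is done with forests in connectivity certificates [11], gives a τ-reserve of size $\tau(2d-1)$. We know of no better published bound. Our contribution is for multiple erasures, where we halve the leading constant and determine the order of the next term.

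The difficulty is that the reserve itself can be attacked, and a maximum-volume set may depend on a few very informative nodes. We therefore maximize a volume in which the influence of each node is capped. The capping weights are those of the coherence-reducing reweighting of Cohen et al. [12], and the variational formula is of the type used by Barthe [13]. Exchange arguments for ordinary volume appear in [9,10,14]. What is new is the analysis of an exchange when all the weights readjust. It avoids spectral rounding [15], whose relative error of order $\sqrt{d/s}$ on $s$ nodes is too large for an $O(d)$ excess when τ is large.

Below, $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite, and logarithms are natural. We write $\mathcal S+j$ and $\mathcal S-i$ for adding and removing one node.

## 2. SYSTEM MODEL

We use the model of [3,4]. An undirected graph has node set $\mathcal V$ with $|\mathcal V|=N$. The columns of $\mathbf V_{\mathcal K}\in\mathbb R^{N\times d}$ are orthonormal Laplacian eigenvectors for the $d$ smallest eigenvalues, and $\mathbf r_i^T$ is its $i$th row. The signal is $\mathbf V_{\mathcal K}\tilde{\mathbf x}$, where $\tilde{\mathbf x}$ has zero mean and covariance $\mathbf\Lambda=\mathrm{diag}(\delta_1,\dots,\delta_d)\succ0$. The sample at node $i$ carries zero-mean noise of variance $\mu_i>0$, uncorrelated with the signal and across nodes. Define

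$$\mathbf a_i=\mu_i^{-1/2}\mathbf r_i,\qquad \mathbf M(\mathcal S)=\sum_{i\in\mathcal S}\mathbf a_i\mathbf a_i^T. \tag{1}$$

The receiver knows which samples have arrived. If they form the set $\mathcal S$, the optimal linear estimate of $\tilde{\mathbf x}$ has error covariance

$$\mathbf K(\mathcal S)=\big(\mathbf\Lambda^{-1}+\mathbf M(\mathcal S)\big)^{-1}, \tag{2}$$

and the MSE is $\mathrm{tr}\,\mathbf K(\mathcal S)$. Our upper bounds use no property of the vectors $\mathbf a_i$, so they also hold for general linear measurements.

## 3. PROBLEM FORMULATION

Fix an integer $1\le\tau\le N$.

**Definition 1.** *(Reserve) A set $\mathcal S_0$ has loss factor $\chi\ge1$ if*

$$\mathbf K\big((\mathcal S_0\cup\mathcal S_1)\setminus\mathcal Z\big)\preceq\chi\,\mathbf K(\mathcal S_1) \tag{3}$$

*for all $\mathcal S_1\subseteq\mathcal V\setminus\mathcal S_0$ and all $\mathcal Z\subseteq\mathcal S_0\cup\mathcal S_1$ with $|\mathcal Z|\le\tau$. It is a τ-reserve if (3) holds with $\chi=1$.*

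A reserve gives $g_{\mathcal S_0}(\mathcal S_1)\ge f(\mathcal S_1)$, where $g_{\mathcal S_0}$ is the worst value after τ erasures, for every criterion $f$ that is non-increasing in $\mathbf K$. This includes the A-, D- and E-optimality criteria.

For the sets in Definition 1,

$$\mathbf M\big((\mathcal S_0\cup\mathcal S_1)\setminus\mathcal Z\big)=\mathbf M(\mathcal S_1)+\mathbf M(\mathcal S_0)-\mathbf M(\mathcal Z). \tag{4}$$

Any $\mathcal Z$ of size at most τ can occur, by taking $\mathcal S_1=\mathcal Z\setminus\mathcal S_0$. Hence $\mathcal S_0$ is a τ-reserve if and only if

$$\mathbf M(\mathcal Z)\preceq\mathbf M(\mathcal S_0)\quad\text{for all }\mathcal Z\subseteq\mathcal V\text{ with }|\mathcal Z|\le\tau. \tag{5}$$

This condition does not involve $\mathbf\Lambda$. It is also unchanged by applying an invertible linear map to all the $\mathbf a_i$.

To construct reserves, we fix a regularizer $\mathbf C\succ0$ and let

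$$d_{\mathbf C}=d-\mathrm{tr}\big(\mathbf C(\mathbf C+\mathbf M(\mathcal V))^{-1}\big)<d. \tag{6}$$

**Definition 2.** *(Capped volume) For $m>0$, $\mathcal U\subseteq\mathcal V$ and $\mathbf w\in(0,1]^{\mathcal U}$, let*

$$\mathbf B(\mathbf w)=\mathbf C+\sum_{i\in\mathcal U}w_i\mathbf a_i\mathbf a_i^T,\qquad H_m(\mathbf w)=m\log\det\mathbf B(\mathbf w)-\sum_{i\in\mathcal U}\log w_i. \tag{7}$$

*The capped volume of $\mathcal U$ at level $m$ is $P_m(\mathcal U)=\min_{\mathbf w}H_m(\mathbf w)$.*

The minimum is attained, because $\mathbf B(\mathbf w)\succeq\mathbf C$ and $-\log w_i\to\infty$ as $w_i\to0$. At a minimizer, the first-order conditions read

$$w_i=\min\{1,1/q_i\},\qquad q_i=m\,\mathbf a_i^T\mathbf B(\mathbf w)^{-1}\mathbf a_i, \tag{8}$$

with $1/0=\infty$. So no weighted node has leverage above $1/m$.

---

**Algorithm 1** Sampling with a Reserve

1: Input $m>0$, $\mathbf C\succ0$ and $\eta\ge0$. Set $s=\min\{N,\lfloor(m+1)d_{\mathbf C}\rfloor\}$.

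2: **Stage 1:** Start from any $\mathcal S_0$ with $s$ nodes.

3: **while** some $i\in\mathcal S_0$ and $j\notin\mathcal S_0$ satisfy $P_m(\mathcal S_0-i+j)>P_m(\mathcal S_0)+\eta$

4: $\qquad\mathcal S_0\leftarrow\mathcal S_0-i+j$

5: **Stage 2:** Choose $\mathcal S_1\subseteq\mathcal V\setminus\mathcal S_0$ by any method, ignoring erasures.

---

The analysis rests on two lemmas. The first shows that a large set contains a node that is cheap to remove. We find this node using the weights at level $m+1$ and then compare the two levels. The comparison uses the scaling argument familiar from monotone fixed-point problems such as power control [16].

**Lemma 1.** *If $|\mathcal U|>(m+1)d_{\mathbf C}$, then some $i\in\mathcal U$ satisfies*

$$P_m(\mathcal U)\le P_m(\mathcal U-i)+m\log(1+1/m). \tag{9}$$

*Proof.* Let $\mathbf w$ be a minimizer for $\mathcal U$ at level $m+1$. Put $\mathbf B=\mathbf B(\mathbf w)$ and $q_l=(m+1)\mathbf a_l^T\mathbf B^{-1}\mathbf a_l$. By (8) and $\mathbf B\preceq\mathbf C+\mathbf M(\mathcal V)$,

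$$\sum_{l\in\mathcal U}\min\{1,q_l\}=\sum_{l\in\mathcal U}w_lq_l=(m+1)\big(d-\mathrm{tr}(\mathbf C\mathbf B^{-1})\big)\le(m+1)d_{\mathbf C}<|\mathcal U|. \tag{10}$$

Hence some $i$ has $q_i<1$. For this node, $w_i=1$ and $\mathbf a_i\mathbf a_i^T\preceq\mathbf B/(m+1)$.

Now let $\mathbf w'$ be a minimizer for $\mathcal U-i$ at level $m$. Put $\mathbf B'=\mathbf B(\mathbf w')$ and $q'_l=m\,\mathbf a_l^T\mathbf B'^{-1}\mathbf a_l$ for all $l\in\mathcal U$. Let κ be the least number with

$$\frac{\mathbf B}{m+1}\preceq\kappa\,\frac{\mathbf B'}{m}. \tag{11}$$

Inverting (11) gives $q'_l\le\kappa q_l$ for all $l\in\mathcal U$.

Suppose that $\kappa>1$. Then (8) gives $\kappa w'_l\ge w_l$ for $l\in\mathcal U-i$, and so

$$\kappa\mathbf B'\succeq(\kappa-1)\mathbf C+\mathbf B-\mathbf a_i\mathbf a_i^T\succ\frac{m}{m+1}\mathbf B. \tag{12}$$

The strict inequality contradicts the minimality of κ. Therefore $\kappa\le1$ and $q'_i\le q_i<1$.

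Extending $\mathbf w'$ to $\mathcal U$ by giving node $i$ weight one increases $H_m$ by $m\log(1+q'_i/m)$. This proves (9). □

The second lemma shows that a node that adds little capped volume is dominated by the current set, even after erasures.

**Lemma 2.** *Let $j\notin\mathcal R$, and suppose that $P_m(\mathcal R+j)-P_m(\mathcal R)\le\xi$ with $0<\xi\le1$. Then every $\mathcal Z\subseteq\mathcal R$ with $|\mathcal Z|<m$ satisfies*

$$\mathbf a_j\mathbf a_j^T\preceq\big(e^{\xi/(m-|\mathcal Z|)}-1\big)\big(\mathbf C+\mathbf M(\mathcal R\setminus\mathcal Z)\big). \tag{13}$$

*Proof.* We may assume $\mathbf a_j\ne\mathbf 0$. Let $\mathbf w$ be a minimizer for $\mathcal R+j$ at level $m$, and put $\mathbf B=\mathbf B(\mathbf w)$. The restriction of $\mathbf w$ to $\mathcal R$ is feasible for $P_m(\mathcal R)$, so

$$1\ge\xi\ge-m\log(1-w_jq_j/m)-\log w_j>w_jq_j=\min\{1,q_j\}. \tag{14}$$

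Hence $q_j<1$ and $w_j=1$.

Define

$$z=e^{\xi/(m-|\mathcal Z|)}-1,\qquad \mathbf D=\mathbf C+\mathbf M(\mathcal R\setminus\mathcal Z),\qquad \mathbf G=\sum_{i\in\mathcal Z}w_i\mathbf a_i\mathbf a_i^T.$$

Form weights $\mathbf w'$ on $\mathcal R$ by dividing the weights in $\mathcal Z$ by $1+z$ and keeping the others. Then $\mathbf B'=\mathbf B(\mathbf w')$ satisfies

$$\mathbf B'=\mathbf B-\mathbf a_j\mathbf a_j^T-\frac{z}{1+z}\mathbf G,\qquad \mathbf B'\preceq\mathbf D+\frac{1}{1+z}\mathbf G. \tag{15}$$

Fix any $\mathbf x$ with $\mathbf x^T\mathbf B\mathbf x=1$, so that $\mathbf x\mathbf x^T\preceq\mathbf B^{-1}$. The matrix $\mathbf Y=\mathbf B^{-1}+z\mathbf x\mathbf x^T$ has determinant $(1+z)/\det\mathbf B$. Applying $\log\det\mathbf X\le\mathrm{tr}\,\mathbf X-d$ to $\mathbf X=\mathbf Y^{1/2}\mathbf B'\mathbf Y^{1/2}$ gives

$$\begin{aligned}
\log\frac{(1+z)\det\mathbf B'}{\det\mathbf B}
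&\le\mathrm{tr}\big(\mathbf B^{-1}(\mathbf B'-\mathbf B)\big)+z\,\mathbf x^T\mathbf B'\mathbf x\\
&\le z\,\mathbf x^T\mathbf D\mathbf x-\mathbf a_j^T\mathbf B^{-1}\mathbf a_j-\frac{z}{1+z}\,\mathrm{tr}\big((\mathbf B^{-1}-\mathbf x\mathbf x^T)\mathbf G\big)\\
&\le z\,\mathbf x^T\mathbf D\mathbf x-(\mathbf a_j^T\mathbf x)^2,
\end{aligned} \tag{16}$$

where the second line uses both parts of (15). Since $w_j=1$,

$$\begin{aligned}
-\xi\le H_m(\mathbf w')-H_m(\mathbf w)
&=m\log\frac{\det\mathbf B'}{\det\mathbf B}+|\mathcal Z|\log(1+z)\\
&\le-(m-|\mathcal Z|)\log(1+z)+m\big(z\,\mathbf x^T\mathbf D\mathbf x-(\mathbf a_j^T\mathbf x)^2\big).
\end{aligned} \tag{17}$$

The first term on the right equals $-\xi$. Thus $(\mathbf a_j^T\mathbf x)^2\le z\,\mathbf x^T\mathbf D\mathbf x$. The direction of $\mathbf x$ was arbitrary, so (13) follows. □

Together, the lemmas show that Stage 1 produces a fault-tolerant volumetric spanner.

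**Theorem 1.** *Let $m>0$, $0\le\eta\le1/(2m+2)$ and $|\mathcal S_0|+1>(m+1)d_{\mathbf C}$. Suppose that no single exchange raises $P_m(\mathcal S_0)$ by more than η. Then $\xi=m\log(1+1/m)+\eta$ is at most one, and*

$$\mathbf a_j\mathbf a_j^T\preceq\big(e^{\xi/(m-|\mathcal Z|)}-1\big)\big(\mathbf C+\mathbf M(\mathcal S_0\setminus\mathcal Z)\big) \tag{18}$$

*for every $j\notin\mathcal S_0$ and every $\mathcal Z\subseteq\mathcal S_0$ with $|\mathcal Z|<m$.*

*Proof.* The midpoint and trapezoid bounds for $\int_u^{u+1}dv/v$ give

$$\frac1{u+1/2}\le\log\Big(1+\frac1u\Big)\le\frac1{2u}+\frac1{2(u+1)},\qquad u>0. \tag{19}$$

The upper bound with $u=m$ shows that $\xi\le1$.

Apply Lemma 1 to $\mathcal U=\mathcal S_0+j$. The set $\mathcal U-i$ is either $\mathcal S_0$ or one exchange away from it, so $P_m(\mathcal U-i)\le P_m(\mathcal S_0)+\eta$. Hence $P_m(\mathcal S_0+j)-P_m(\mathcal S_0)\le\xi$, and Lemma 2 applies. □

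For a set of $s\ge d$ nodes, take $m=(s+1-d)/d$, $\eta=0$ and $\mathcal Z=\emptyset$. The coefficient in (18) is then $d/(s+1-d)$, which is the classical maximum-volume bound [9]. So capping costs nothing in that bound when the reserve is intact. We can now prove the main result.

**Theorem 2.** *The following hold for every graph, bandwidth $d$ and positive noise variances.*

*(a) There is a τ-reserve with fewer than $(\tau+3/2)d$ nodes. If the matrices $\mathbf a_i\mathbf a_i^T$ are given with rational entries, one can be found in polynomial time.*

*(b) Given $\mathbf\Lambda$ and $0<\epsilon<1$, let $\mathbf C=\epsilon\mathbf\Lambda^{-1}$. Stage 1 finds at most $(\tau+3/2)d_{\mathbf C}$ nodes with loss factor $1/(1-\epsilon)$. The number of arithmetic operations is polynomial in $N$ and $\log\big(2+\mathrm{tr}(\mathbf\Lambda\mathbf M(\mathcal V))/\epsilon\big)$.*

*(c) For $0<c\le1$, there is a set of fewer than $(\tau+c)d$ nodes that has loss factor $e^{1/c}-1$ for every $\mathbf\Lambda$.*

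*Proof.* Run Stage 1 with $m=\tau+1/2$ and $\eta=1/(2m+2)$. If $s=N$ there is nothing to prove. Otherwise Theorem 1 applies.

Let $|\mathcal Z|\le\tau$, and write $\mathcal Z_0=\mathcal Z\cap\mathcal S_0$, $\mathcal Z_1=\mathcal Z\setminus\mathcal S_0$ and $t=\tau-|\mathcal Z_0|$. If $\mathcal Z_1$ is nonempty, then $1\le|\mathcal Z_1|\le t$ and $m-|\mathcal Z_0|=t+1/2$. The lower bound in (19) gives $e^{1/(t+1/2)}-1\le1/t$. Summing (18) over $j\in\mathcal Z_1$ yields $\mathbf M(\mathcal Z_1)\preceq\mathbf C+\mathbf M(\mathcal S_0\setminus\mathcal Z_0)$, and this also holds when $\mathcal Z_1$ is empty. Therefore

$$\mathbf M(\mathcal Z)\preceq\mathbf C+\mathbf M(\mathcal S_0)\quad\text{for all }|\mathcal Z|\le\tau. \tag{20}$$

For (a), take $\mathbf C=\epsilon\mathbf I$, with ε smaller than the modulus of every negative eigenvalue of the finitely many matrices $\mathbf M(\mathcal S)-\mathbf M(\mathcal Z)$. Then (20) implies (5).

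For (b), equations (4) and (20) give

$$\mathbf K\big((\mathcal S_0\cup\mathcal S_1)\setminus\mathcal Z\big)^{-1}\succeq(1-\epsilon)\mathbf\Lambda^{-1}+\mathbf M(\mathcal S_1)\succeq(1-\epsilon)\mathbf K(\mathcal S_1)^{-1}. \tag{21}$$

For (c), use $m=\tau-1+c$ and $\eta=0$ instead, and put $\chi=e^{1/c}-1>1$. When $t\ge1$ we have $m-|\mathcal Z_0|=t-1+c\ge tc$, and $t(e^{1/(tc)}-1)\le\chi$ by convexity. Hence $\mathbf M(\mathcal Z_1)\preceq\chi\big(\mathbf C+\mathbf M(\mathcal S_0\setminus\mathcal Z_0)\big)$. The same finiteness argument removes $\mathbf C=\epsilon\mathbf I$ for small ε. It follows that $\mathbf M(\mathcal S_1)\preceq\chi\,\mathbf M((\mathcal S_0\cup\mathcal S_1)\setminus\mathcal Z)$, which implies (3) for every $\mathbf\Lambda$.

It remains to bound the running time in (a) and (b). Let $T=\mathrm{tr}(\mathbf C^{-1}\mathbf M(\mathcal V))$. By the Cauchy–Binet formula, $\det\mathbf B(\mathbf w)$ is a polynomial in $\mathbf w$ with nonnegative coefficients. Thus $H_m$ is convex in the variables $y_i=\log w_i$. Its partial derivatives lie in $[-1,m]$, and by (8) its minimizers satisfy $-\log(1+mT)\le y_i\le0$. The ellipsoid method [17] therefore evaluates $P_m$ to within $\eta/8$ in time polynomial in $N$ and $\log(2+T)$.

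Accept an exchange when the computed gain exceeds $\eta/2$. Each accepted exchange then has true gain at least $\eta/4$, and at termination no exchange has true gain above η. Since

$$0\le P_m(\mathcal U)-m\log\det\mathbf C\le md\log(1+T), \tag{22}$$

there are $O(\tau^2d\log(2+T))$ exchanges.

For rational data in (a), let $Q$ be a common denominator and let $\Gamma=1+\mathrm{tr}\,\mathbf M(\mathcal V)$. The symmetric integer matrix $Q(\mathbf M(\mathcal S)-\mathbf M(\mathcal Z))$ has norm at most $Q\Gamma$, and the product of its nonzero eigenvalues is a nonzero integer. So every nonzero eigenvalue of $\mathbf M(\mathcal S)-\mathbf M(\mathcal Z)$ has modulus at least $(Q\Gamma)^{-d}$. It suffices to take $\epsilon=(Q\Gamma)^{-d}/2$, for which $\log(2+T)$ is polynomial in the input length. □

With uniform noise variance $\sigma_n^2$, the quantity in (b) is

$$d_{\mathbf C}=\sum_{l=1}^d\frac{\delta_l}{\delta_l+\epsilon\sigma_n^2}.$$

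Frequencies far below the noise level contribute little to this sum. Part (b) is therefore useful even when $d=N$, provided the spectrum of the signal decays.

The existence statement in (a) also holds for positive semidefinite matrices $\mathbf A_i$ of any rank in place of $\mathbf a_i\mathbf a_i^T$. This covers disjoint groups of sensors that fail together, with sizes and erasures counted in groups. To see it, set $q_i=m\,\mathrm{tr}(\mathbf B^{-1}\mathbf A_i)$ and use $\mathbf A_i\preceq\mathrm{tr}(\mathbf B^{-1}\mathbf A_i)\mathbf B$. The last step of Lemma 1 then increases $H_m$ by at most $q'_i<1$. In (14), the first logarithm becomes $\log\det(\mathbf I-w_j\mathbf B^{-1}\mathbf A_j)$. The rest of the argument is unchanged with $\eta=0$ and $\xi=1$.

## 4. PERFORMANCE EVALUATIONS

We evaluate first-stage designs analytically on explicit graphs. We begin with two simpler rules, each of which can fail at any prescribed size $s\ge2$. Take two disjoint cliques with $s+2$ nodes each, $d=2$ and $\mathbf\Lambda=\mathbf I$. The rows $\mathbf r_i$ are multiples of $\mathbf e_1$ on the first clique and of $\mathbf e_2$ on the second.

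If the first clique has lower noise, the $s$ individually best nodes all lie in it. They violate (5) already for $\tau=1$.

Suppose instead that all variances are one, except at one node of the first clique, where the variance is $1/s$. Selecting this node and $h$ others from its clique gives $\det\mathbf M\propto(s+h)(s-1-h)$. Omitting it gives at most $s^2/4$ on the same scale. The maximum-volume set thus has $h=0$, and it violates (5) for $\tau=2$.

The next result shows that Theorem 2 is close to the best possible for any rule.

**Proposition 1.** *Let $\tau,d\ge1$.*

*(a) There is a graph on which, with $\mathbf\Lambda=\mathbf I$ and uniform noise variance $\sigma_n^2$, every $\mathcal S_0$ with fewer than $\tau d$ nodes admits sets $\mathcal S_1,\mathcal Z$ as in Definition 1 with*

$$\frac{\mathrm{tr}\,\mathbf K((\mathcal S_0\cup\mathcal S_1)\setminus\mathcal Z)}{\mathrm{tr}\,\mathbf K(\mathcal S_1)}\ge\frac1{\tau d^2\sigma_n^2}. \tag{23}$$

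*(b) For odd $d$ and uniform noise, every τ-reserve on a sufficiently long cycle has at least $\tau d$ nodes.*

*(c) There is a graph with uniform noise on which every τ-reserve has at least $(\tau+1)d-2\tau$ nodes.*

*(d) There are a graph and noise variances for which every τ-reserve has at least $\tau d+\lfloor d/2\rfloor$ nodes.*

*Proof.* (a) Take $d$ disjoint cliques with $\tau d$ nodes each. The band consists of the signals that are constant on each clique. Let $\mathcal S_1$ contain one node outside $\mathcal S_0$ from every clique, so that $\mathrm{tr}\,\mathbf K(\mathcal S_1)\le\tau d^2\sigma_n^2$. Some clique contains at most $\tau-1$ nodes of $\mathcal S_0$. Erasing all its selected nodes leaves an MSE of at least one.

(b) Scale the noise variance to one, so that $\mathbf M(\mathcal V)=\mathbf I$. Rotations of the cycle act orthogonally on the rows $\mathbf r_i$. By (5), every rotation $\mathcal S'$ of a reserve satisfies $\mathbf M(\mathcal S')\succeq\mathbf M(\mathcal Z)$ for $\mathcal Z=\{1,\dots,\tau\}$. Averaging over rotations gives $|\mathcal S_0|\ge N\|\mathbf M(\mathcal Z)\|$.

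In the real Fourier basis, the vectors $\sqrt N\mathbf r_i$ with $i\in\mathcal Z$ converge as $N\to\infty$ to one vector of squared norm $d$. Hence $N\|\mathbf M(\mathcal Z)\|\to\tau d$, and the claim follows because $|\mathcal S_0|$ is an integer.

For the remaining parts we use two observations. When the band is a direct sum over disjoint subgraphs, (5) must hold in each summand. A clique with at least τ nodes, uniform noise and only constant signals in its band needs τ reserve nodes.

(c) For $d\le\tau$, the graph in (a) suffices. Otherwise write $d=p\tau+1+r$ with $p\ge1$ and $0\le r<\tau$. Form $p$ groups, each consisting of $\tau+1$ cliques of τ nodes. Join two nodes unless they belong to different cliques of the same group.

This graph has $n=p\tau(\tau+1)$ nodes, and its complement is a disjoint union of complete multipartite graphs. Its Laplacian spectrum therefore consists of $0$, the value $n-\tau(\tau+1)$ with multiplicity $p\tau$, and larger values in $\{n-\tau^2,n\}$. The first $p\tau+1$ eigenvectors are constant on each clique. By vertex transitivity, their rows satisfy

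$$\|\mathbf r_j\|^2=\frac{p\tau+1}{n}>\frac1{\tau+1}. \tag{24}$$

Take unit noise, and suppose that a reserve omits node $j$. Applying (5) to the clique containing $j$ gives $\tau\mathbf r_j\mathbf r_j^T\preceq\mathbf I-\mathbf r_j\mathbf r_j^T$, which contradicts (24). All $n$ nodes are therefore needed.

Now add $r$ disjoint cliques with $n$ nodes each. Each contributes only its constant vector to the band of dimension $d$. A reserve then needs at least

$$n+r\tau=\tau d+(p-1)\tau\ge(\tau+1)d-2\tau$$

nodes.

(d) Take three cliques $\mathcal Q_1,\mathcal Q_2,\mathcal Q_3$ of τ nodes each, and join $\mathcal Q_3$ completely to the other two. The two smallest Laplacian eigenvalues are $0$ and τ, and all others are at least $2\tau$. The second eigenvector takes the values $1,-1,0$ on the three cliques, up to scale.

Give $\mathcal Q_1$ and $\mathcal Q_2$ noise variance one, and give $\mathcal Q_3$ variance $\sqrt2/4$. After an invertible linear map, the vectors $\mathbf a_i$ on the three cliques are

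$$\mathbf u_1=\mathbf e_1,\qquad\mathbf u_2=\mathbf e_2,\qquad\mathbf u_3=\sqrt\beta\,(\mathbf e_1+\mathbf e_2),\qquad\beta=1/\sqrt2.$$

Suppose that a reserve has $h_l\le\tau$ nodes in $\mathcal Q_l$, with $h_1+h_2+h_3\le2\tau$. By (5), $\mathbf M=\mathbf M(\mathcal S_0)$ is invertible and $\ell_l=\mathbf u_l^T\mathbf M^{-1}\mathbf u_l\le1/\tau$. Since $\sum_lh_l\ell_l=2$, we must have $\sum_lh_l=2\tau$, and $\ell_l=1/\tau$ whenever $h_l>0$. Direct calculation gives

$$(\ell_1,\ell_2,\ell_3)=\frac{\big(h_2+\beta h_3,\ h_1+\beta h_3,\ \beta(h_1+h_2)\big)}{h_1h_2+\beta h_3(h_1+h_2)}. \tag{25}$$

If some $h_l=0$, the other two counts equal τ. Then $\tau\ell_l$ is $2\beta$ or $(1+\beta)/\beta$, and both exceed one. If all three counts are positive, $\ell_2=\ell_3$ gives $h_1=\beta(h_1+h_2-h_3)$, which is impossible because β is irrational. So this graph needs $2\tau+1$ reserve nodes at bandwidth two.

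Take $\lfloor d/2\rfloor$ disjoint copies, and add a clique with $2\tau$ nodes and uniform noise if $d$ is odd. The band of dimension $d$ corresponds to the eigenvalues $0$ and τ. Summing the requirements of the components proves (d). □

Let $s^*(d,\tau)$ be the largest minimum size of a τ-reserve, over all graphs and noise variances. Theorem 2 and Proposition 1 give

$$\max\{\lfloor d/2\rfloor,\ d-2\tau\}\ \le\ s^*(d,\tau)-\tau d\ <\ \frac{3d}{2}. \tag{26}$$

For example, take the bandwidth $d=5$ used in the experiments of [4], and $\tau=10$. Then $52\le s^*\le57$, whereas stacking gives a bound of 90. For $\tau=1$, the classical bound $2d-1$ remains better than ours.

## 5. CONCLUSION

We asked how large the first stage of a robust sampling scheme must be for any disjoint second stage to keep its full accuracy under τ erasures. Over all graphs and noise variances, the answer is $\tau d+\Theta(d)$ for bandwidth $d\ge2$, and an exchange rule on a capped volume attains it. We have not determined the constant in the second term. In particular, it remains open whether $(\tau+1)d$ nodes always suffice. At that size, Theorem 2 gives a loss factor of $e-1$.
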